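# When Can Markov Policies and Payments Be Learned Efficiently? A Reduction to Planning and a Conditional Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm whose agent works with someone else's agent controls two things: how its own agent acts, and what it pays. Yan and Zhang modeled this as a tabular, finite-horizon Stackelberg Markov game in which the leader commits to a Markov policy and Markov payments. They asked when efficient learning is possible. We study this question for general-sum games, under both trajectory and upfront payment, with a follower who best responds exactly and whose actions are observed.

We show that the only obstacle is planning. Every game of size $n$ can be learned with regret $\mathrm{poly}(n)\sqrt T\log T$ without observing the follower's rewards, and the algorithm runs in polynomial time given an approximate planner. We then determine when such a planner exists. Consider the games on a recursively enumerable class of transition graphs. Unless Clique has a randomized fixed-parameter algorithm, they admit polynomial-time no-regret learning if and only if the moralized graphs have bounded treewidth.

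## 1 Introduction

As firms delegate work to software agents, those agents increasingly meet others that serve different owners. Payment is the usual way to reconcile their interests. The right payment depends on what the other party could gain by acting differently, and the payer rarely knows this.

Yan and Zhang [2025] formalized the problem as a Stackelberg Markov game with outcome-based payment. For cooperative games they proved that learning takes exponentially many episodes without payment. With payment they obtained regret $O(\sqrt T)$ when the leader pays along the trajectory, and $O(T^{2/3})$ when she pays upfront. For general-sum games they proved that exact planning is NP-hard on deterministic DAGs, and they obtained regret of order $T^{2/3}$ on deterministic trees with observed follower rewards.

This leaves two questions about the case in which interests differ. Are general-sum games learnable from polynomially many episodes, and at what rate? And where, between trees and arbitrary DAGs, does computation become hard?

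| Transition graphs | Regret with unlimited computation | Efficient approximate planning | Efficient no-regret learning |
|---|---|---|---|
| Bounded width | $\tilde O(\sqrt T)$ (Theorem 5.2) | ✓ (Theorem 4.3) | ✓ (Theorem 5.3) |
| Unbounded width | $\tilde O(\sqrt T)$ (Theorem 5.2) | ✗ (Theorem 4.1) | ✗ (Theorem 4.1) |

Table 1: General-sum games with Markov commitments, in either payment setting. Width is defined in Section 2.3. The crosses apply to recursively enumerable classes, under Hypothesis 2.3.

**Contributions:** Table 1 summarizes the answers.

1. We begin with planning. On graphs of width $w$, an additive $\epsilon$-optimal commitment can be computed in time $(n/\epsilon)^{O(w+1)}$, up to a polynomial in the input length. Every recursively enumerable class of unbounded width is hard under Hypothesis 2.3, even for deterministic games.
2. We then reduce learning to planning. Against an exactly best-responding follower, the leader attains regret $\mathrm{poly}(n)\sqrt T\log T$ in every general-sum game. She starts without knowing transitions or rewards, and she never sees the follower's rewards. No reachability, margin or tie-breaking assumption is needed. Trajectory and upfront payment therefore have the same worst-case rate in $T$, up to a logarithm.
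3. Together these results give the dichotomy. Under Hypothesis 2.3, a recursively enumerable class of graphs either allows $\tilde O(\sqrt T)$ regret in polynomial time, or allows no polynomial-time learner with regret $\mathrm{poly}(n)T^{1-\alpha}$ for any $\alpha>0$.

## 2 Formulation

### 2.1 Stackelberg Markov Game

The states form layers $S=S_1\cup\dots\cup S_H$, with $S_1=\{s_1\}$. A random start can be modeled by a dummy first state. At state $s$ the leader and follower simultaneously choose $a\in A$ and $b\in B$. The triple $y=(s,a,b)$ determines mean rewards $r^L(y),r^F(y)\in[-1,1]$ and a distribution $P(\cdot|y)$ on the next layer. We write $n=|S||A||B|$ and $Pf(y)=\sum_tP(t|y)f(t)$, with $Pf=0$ in the last layer.

A *commitment* $c=(\pi,p)$ consists of a randomized Markov policy $\pi$ and payments $p:S\times A\times B\to\mathbb R_{\ge0}$. It gives the follower the values
$$Q^c(s,b)=\sum_a\pi(a|s)\,(r^F+p+PV^c)(s,a,b),\qquad V^c(s)=\max_bQ^c(s,b).$$
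Let $\mathrm{gap}^c(s,b)=V^c(s)-Q^c(s,b)$. The follower best responds exactly when he almost surely plays only actions of gap zero.

### 2.2 Payment Settings

One unit of payment costs the leader $\kappa$, a fixed positive rational. Under **trajectory payment** ($\chi=1$) she pays for the triples that occur. Under **upfront payment** ($\chi=0$) she pays for all triples, although the follower collects only on those that occur. Every result below holds in both settings.

**Definition 2.1.** A *plan* $z=(\pi,p,\mu)$ is a commitment together with a map $\mu:S\to B$. It is *obedient* if $\mathrm{gap}^{(\pi,p)}(s,\mu(s))=0$ for all $s$. Its value is
$$J(z)=W^z(s_1)-\kappa(1-\chi)\|p\|_1,\qquad W^z(s)=\sum_a\pi(a|s)\,(r^L-\kappa\chi p+PW^z)(s,a,\mu(s)).$$
The Stackelberg value $\mathrm{OPT}$ is the supremum of $J$ over obedient plans.

**Learning protocol:** In each of $T\ge2$ episodes the leader commits and the follower best responds, breaking ties arbitrarily. The leader sees the states, both players' actions, and independent samples in $[-1,1]$ of her own rewards. If $U_k$ is her expected reward net of payment in episode $k$, her regret is $\mathcal R(T)=\mathbb E\sum_k(\mathrm{OPT}-U_k)$.

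### 2.3 Transition Graphs

A *transition graph* $G$ assigns to each $s\in S_h$ with $h<H$ a nonempty successor set $N(s)\subseteq S_{h+1}$, so that every state is reachable from $s_1$. A game is *on $G$* if each $P(\cdot|s,a,b)$ is supported in $N(s)$. Action sets, probabilities and rewards are otherwise free. The learner knows $G,A,B$ and $T$. Knowing $G$ is no restriction, because every game is on the complete layered graph.

**Definition 2.2.** The *moral graph* of $G$ is the undirected graph on $S$ in which each set $\{s\}\cup N(s)$ is made a clique. The *width* of $G$ is the treewidth of its moral graph.

A graph with at most $k$ states per layer has width at most $2k-1$, whatever its horizon. A tree with at most $k$ children per state has width at most $k$.

A *planner* takes a game with rational data and an accuracy $\epsilon\le1/2$, and returns an obedient plan with $J\ge\mathrm{OPT}-\epsilon$. It is *efficient* if its time is polynomial in the input length and $1/\epsilon$. A randomized learner is *efficient* if its time is polynomial in $n$, $T$ and the bit length of its observations, and $\mathcal R(T)\le\mathrm{poly}(n)T^{1-\alpha}$ for some constant $\alpha>0$.

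**Hypothesis 2.3 (randomized FPT ≠ W[1]).** For no computable $g$ does a bounded-error algorithm decide whether a graph $Y$ has a $k$-clique in time $g(k)|Y|^{O(1)}$.

## 3 Related Works

**Computing Commitments:** Optimal commitment in stochastic games is NP-hard [Letchford et al., 2012]. Hardness for memoryless strategies, including hardness of approximation, is known in several neighboring models [Gan et al., 2022, Bollini et al., 2024, Dibangoye et al., 2025]. Sauerberg and Oesterheld [2024] study commitment with transfers in one-shot games. Discretizing values gives approximation schemes on turn-based trees [Bošanský et al., 2015] and for history-dependent commitments [Gan et al., 2023, Bollini et al., 2024]. Our planner uses the same idea. Our contribution on this side is the exact structural boundary for Markov commitments.

**Learning Commitments and Payments:** Guarantees for general-sum games without payment cover bandit-RL games [Bai et al., 2021], myopic followers [Zhong et al., 2023] and quantal followers [Chen et al., 2023]. Gan et al. [2023] obtain $\tilde O(T^{2/3})$ regret with history-dependent policies and a centralized protocol.

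Closest to our learner are Scheid et al. [2024], who find payments by binary search in bandits, and Wu et al. [2024]. The latter search for differences of transition probabilities, and obtain $\tilde O(\sqrt T)$ regret for next-state contracts with known costs and further regularity assumptions. Helou [2026] uses binary search against a learning agent in ergodic MDPs. In these three works the principal takes no actions. Here the price of an action depends on her whole later policy, so she has to learn a function on a continuum of policies.

**Borrowed Tools:** The layer-by-layer basis in Lemma 5.1 follows equivalence testing and learning for weighted automata [Tzeng, 1992, Beimel et al., 2000], with the barycentric spanners of Awerbuch and Kleinberg [2008]. We use standard optimism [Jaksch et al., 2010], and we revisit states by replaying old policies, as in Jin et al. [2020]. The route from treewidth to Clique through grid minors is due to Grohe et al. [2001] and Grohe [2007]. Chandrasekaran et al. [2008] prove an analogous result for graphical models.

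## 4 Planning in General-sum Games

Which transition graphs allow a near-optimal commitment to be computed efficiently? We show that the answer depends on width alone. The proofs for this section are in Appendix A.

### 4.1 Hardness Results

**Theorem 4.1.** *Under Hypothesis 2.3, a recursively enumerable class of transition graphs with unbounded width has no efficient planner and no efficient learner. This holds even if transitions are deterministic, the learner is told the whole game, and ties are broken in the leader's favor.*

The follower responds only to differences between values. We build a game in which the leader's actions assert such differences and the follower can challenge them. She can avoid both challenges and payments only if her assertions are globally consistent. Constraints on differences suffice to encode Clique on any large grid minor.

**Corollary 4.2.** *(a) Unless NP = RP, there is no efficient learner for deterministic games with $H=2$. (b) Under the Exponential Time Hypothesis, no planner runs in time $g(G)(n/\epsilon)^{o(w)}$ times a polynomial in the input length, where $w$ is the width and $g$ is computable.*

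Part (a) is consistent with the tree algorithm of Yan and Zhang. In their trees each state has a unique history, whereas here many action pairs may share an edge.

### 4.2 Positive Results

**Theorem 4.3.** *There is a planner that, on graphs of width $w$, runs in time $(n/\epsilon)^{O(w+1)}$ times a polynomial in the input length.*

The planner guesses both players' rounded values at each state and checks them locally. Rounding leaves the follower slightly disobedient, and a small extra payment repairs this.

**Remark 4.4.** The hard instances of Yan and Zhang are chains of constant-size gadgets, so they have bounded width. Their reduction is from PARTITION, and its gap can be exponentially small once rewards are scaled to $[-1,1]$. It establishes hardness of exact planning, but the argument for learning in their Corollary A.4 then needs exponentially many episodes. By Theorem 5.3, those instances are efficiently learnable. Corollary 4.2(a) recovers their conclusion for unrestricted games.

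## 5 Learning in General-sum Games with Payment

Is learning any harder than planning? The right payment depends on the value of the follower's deviations, which an obedient follower never plays. Estimating these values to accuracy $\epsilon$ from samples takes about $\epsilon^{-2}$ costly episodes, which suggests regret $T^{2/3}$. We avoid this by reading the values from the follower's choices. The proofs for this section are in Appendix B.

### 5.1 Surveying a State

Binary search on a payment reveals one gap under one commitment. The next lemma shows that polynomially many searches at a state reveal its gaps under all bounded commitments. Put $L=2Hn$. By Lemma A.2, it suffices to consider $\|p\|_1\le L$. A *model* is a pair $(\hat P,\hat r^F)$ on $G$ with $|\hat r^F|\le1$, and hats denote quantities computed in it.

**Lemma 5.1.** *Fix $s\in S$ and $0<\eta\le1/2$. There is a polynomial-time procedure, Survey$(s)$, that uses $O(n^5\log(n/\eta))$ episodes that reach $s$. In each episode the leader may force any deterministic play before $s$. The procedure outputs linear-programming constraints on models, with two properties.*

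1. *The true model satisfies them.*
2. *Every model satisfying them has $|\widehat{\mathrm{gap}}{}^c(s,b)-\mathrm{gap}^c(s,b)|\le\eta$ for all $b$ and all commitments $c=(\pi,p)$ with $\|p\|_1\le L$.*

The survey never needs to reach a state after $s$, because the follower's choice at $s$ already accounts for those states. This matters under upfront payment, where an overpayment at a rarely visited state is charged in full.

### 5.2 Regret Guarantees

Set $\eta=1/T$, $\beta=2H\eta$, $m=\lceil\sqrt T\rceil$ and $C=H+\kappa L$. Episodes outside surveys are *regular*. From these we keep visit counts $\nu(y)$, empirical transitions $\bar P$ and empirical leader rewards $\bar r$, with arbitrary valid values where $\nu(y)=0$. For a large absolute constant $c_0$, let
$$\sigma(y)=\min\Big\{2,\;c_0\sqrt{|S|\log(nT)/\nu(y)}\Big\}.$$

**Algorithm 1: Optimism with Surveys**

Start with $Z=\emptyset$ and a zero counter at each state. Repeat until $T$ episodes have been used.

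1. Find by linear programming a model that satisfies the constraints of all states in $Z$ and has $\|\hat P(\cdot|y)-\bar P(\cdot|y)\|_1\le\sigma(y)$ for all $y$. If there is none, drop the last requirement.
2. For $y=(s,a,b)$, set $\hat r^L(y)=\bar r(y)+4C(\sigma(y)+\mathbb 1[s\notin Z])$.
3. Plan in $(\hat P,\hat r^F,\hat r^L)$ with accuracy $\eta$. Normalize the result by Lemma A.2 to get $z=(\pi,p,\mu)$.
4. Add $\beta$ to $p(s,a,b)$ whenever $s\notin Z$ or $b=\mu(s)$. Play one regular episode with this commitment.
5. If the episode visits a state outside $Z$, increment the counter of the first such state $s$. If this counter reaches $m$, run Survey$(s)$ and add $s$ to $Z$.

To reach $s$ during its survey, each episode draws a uniformly random past regular plan $(\pi_k,p_k,\mu_k)$. It then forces $(a_t,\mu_k(t))$ at each earlier state $t$, with independent draws $a_t\sim\pi_k(\cdot|t)$. In step 3, dividing both rewards by $1+12C$ puts them in $[-1,1]$, which only rescales payments, values and accuracy.

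**Theorem 5.2.** *In every general-sum game, against any exactly best-responding follower, Algorithm 1 has*
$$\mathcal R(T)=O\big((1+\kappa)\,n^8\sqrt T\log(nT)\big).$$
*It uses only Markov commitments and does not observe the follower's rewards. It runs in polynomial time apart from at most $T$ planner calls, each for a game on the same graph and with inverse-polynomial accuracy.*

We have not optimized the power of $n$. The rate in $T$ is optimal up to the logarithm, since $H=|B|=1$ gives a stochastic bandit, with minimax regret $\Omega(\sqrt T)$ [Auer et al., 2002].

### 5.3 When Efficient Learning Is Possible

**Theorem 5.3.** *Let $\mathcal G$ be a recursively enumerable class of transition graphs. Under Hypothesis 2.3, the following are equivalent for the games on $\mathcal G$.*

1. *$\mathcal G$ has bounded width.*
2. *There is an efficient planner.*
3. *There is an efficient learner with regret $\mathrm{poly}(n)\sqrt T\log T$.*
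4. *There is an efficient learner, even one that is told the whole game.*

*The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ hold unconditionally, for every class.*

*Proof.* Theorem 4.3 gives $1\Rightarrow2$, and Theorem 5.2 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem 4.1 gives $4\Rightarrow1$. ∎

## 6 Discussion

Yan and Zhang showed that payment removes the statistical barrier in cooperative games. With an exactly best-responding follower, it does so in all general-sum games, even when his rewards are private. What remains is the cost of planning.

**Future Work:** The dichotomy concerns classes defined by their graphs. Restrictions on rewards, such as cooperation, can make planning easy for other reasons. Our hardness proof also uses simultaneous moves and growing action sets. Where does the boundary lie for turn-based games, or for a fixed number of actions?

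**Limitations:** The follower's actions must be observed, and he must best respond in each episode without trying to influence later ones. Surveys use prices with $O(H\log n+\log T)$ bits, so our guarantee does not cover a follower who makes appreciable errors. The benchmark and the hardness results concern Markov commitments.

## A Proofs for Planning Results

### A.1 Adjusting Payments

An episode visits each triple at most once. So upfront cost is at least trajectory cost. Also, with behavior held fixed, changing $p$ to $p'$ changes the leader's utility by at most $\kappa\|p-p'\|_1$.

**Lemma A.1.** *Fix a commitment $c$, a map $\mu:S\to B$ and a set $Z\subseteq S$.*

*(a) (Top-up.) Add $\mathrm{gap}^c(s,\mu(s))$ to $p(s,a,\mu(s))$ for all $s\in Z$ and all $a$. These gaps become zero, while $V^c$ and all other gaps are unchanged.*

*(b) (Margin.) Suppose $\mathrm{gap}^c(s,\mu(s))\le\eta$ on $Z$, where $\eta>0$. Add $\beta=2H\eta$ to $p(s,a,b)$ whenever $s\notin Z$ or $b=\mu(s)$. Then $\mu(s)$ is the only action of gap zero at each $s\in Z$.*

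*Proof.* (a) By backward induction, $Q(s,\mu(s))$ rises to exactly $V(s)$ on $Z$, and no other entry of $Q$ changes.

(b) Let primes denote the new values, and let $j$ steps remain at $s$, counting the current one. Backward induction gives
$$j(\beta-\eta)\le V'(s)-V(s)\le j\beta .$$
For the lower bound, use $\mu(s)$ on $Z$ and a previously optimal action elsewhere. For $s\in Z$, the same step gives $Q'(s,\mu(s))\ge V(s)+j(\beta-\eta)$. Every $b\ne\mu(s)$ has $Q'(s,b)\le V(s)+(j-1)\beta$. The difference is at least $\beta-j\eta>0$. ∎

Call a plan *normal* if $\|p\|_1\le L$ and each state $s$ has at most one nonzero payment, on a triple $(s,a,\mu(s))$.

**Lemma A.2.** *An obedient plan can be made normal in polynomial time, keeping it obedient and without lowering $J$. Moreover, $\mathrm{OPT}$ is attained.*

*Proof.* Let $p^0$ be the top-up of $(\pi,0)$ at all states. Gaps without payment are at most $2H$, so $\|p^0\|_1\le L$.

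The follower's value at $s_1$ is $V^{(\pi,0)}(s_1)$ under $p^0$, and at least this under $p$. In both cases it equals the $r^F$-return of $(\pi,\mu)$ plus the expected payment. Hence $p^0$ has no larger expected payment than $p$. Replace $p$ by $p^0$ if $\chi=1$ or $\|p\|_1>L$.

Next delete all payments on actions $b\ne\mu(s)$. Replace the remaining payments at $s$ by a single one with the same mean under $\pi(\cdot|s)$, placed on a most likely leader action. This preserves $V$, obedience and the expected payment, and it does not increase $\|p\|_1$.

Finally, obedient plans with $\|p\|_1\le L$ form a nonempty compact set on which $J$ is continuous. ∎

### A.2 Hardness Results

A *difference instance* on a graph consists of an integer $\Delta\ge1$ and nonempty sets $R_{uv}=-R_{vu}\subseteq\mathbb Z\cap[-\Delta,\Delta]$, one for each edge. A *solution* is an integer function $f$ with $f(u)-f(v)\in R_{uv}$ on every edge. It is *small* if its values lie in $[0,\Delta]$.

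**Lemma A.3.** *Let $Y$ be a graph with at least one edge, and let $k\ge2$. Given a graph $K$ and a $k\times k$ grid minor of $K$, one can build in polynomial time a difference instance on $K$ with $\Delta=|V(Y)|^8$. It has a small solution if $Y$ has a $k$-clique, and no solution otherwise.*

*Proof.* A *label* for cell $(i,j)$ is a pair $(x,x')\in V(Y)^2$, with $x=x'$ if $i=j$ and $xx'\in E(Y)$ otherwise. Labels of adjacent cells in a row are *compatible* if they agree on $x$. Labels of adjacent cells in a column are compatible if they agree on $x'$. A compatible labeling of the grid exists exactly when $Y$ has a $k$-clique.

Number the pairs $0,\dots,d-1$, where $d=|V(Y)|^2$. Color each cell $c$ with $\mathrm{col}(c)\in\{0,1,2,3\}$ according to the parities of its coordinates. Put $\phi_c(\ell)=\ell\,d^{\mathrm{col}(c)}$. The minor assigns disjoint connected branch sets to the cells. Define the edge sets as follows.

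- An edge inside a branch set gets $\{0\}$.
- An edge between the branch sets of adjacent cells $c,c'$ gets all numbers $\phi_c(\ell)-\phi_{c'}(\ell')$ with $\ell,\ell'$ compatible labels.
- Every other edge gets $\mathbb Z\cap[-\Delta,\Delta]$.

A compatible labeling $(\ell_c)$ gives a small solution, equal to $\phi_c(\ell_c)$ on the branch set of $c$ and to zero elsewhere.

Conversely, a solution is constant on branch sets. For each grid edge choose compatible labels that witness its difference. Going around a unit square, each corner $c$ receives a label $\ell_c$ from the outgoing edge and a label $\ell_c'$ from the incoming edge. The four differences sum to zero, so
$$\sum_c\ell_c\,d^{\mathrm{col}(c)}=\sum_c\ell'_c\,d^{\mathrm{col}(c)}.$$
The corners have distinct colors, so uniqueness of base-$d$ expansions gives $\ell_c=\ell'_c$. Any two edges at a cell are linked by a chain of unit squares. The witnesses therefore form a compatible labeling. ∎

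**Lemma A.4.** *Given $G$ and a difference instance on its moral graph, one can build in time $\mathrm{poly}(|S|,\Delta)$ a deterministic game on $G$ and a number $\gamma=(2|S|)^{-2H}/\mathrm{poly}(|S|,\Delta)$. If there is a small solution, then $\mathrm{OPT}=0$. If there is no solution, then $\mathrm{OPT}<-\gamma$.*

*Proof.* We use rewards of magnitude at most $\Delta+1$, and divide both players' rewards by $\Delta+1$ at the end. Action sets are padded with duplicates to have equal size at all states.

**Construction:** In the last layer, the leader chooses the follower's reward from $\{0,\dots,\Delta\}$ and receives $0$.

At an earlier state $s$, put $d=|N(s)|$, fix $t_0\in N(s)$, and set $R_{tt}=\{0\}$. A *claim* is a tuple $\tau=(t_1,t_2,\delta_0,\delta_1,\delta_2)$ with
$$t_1,t_2\in N(s),\qquad \delta_i\in R_{st_i},\qquad\delta_2-\delta_1\in R_{t_1t_2}.$$
The leader's actions are the pairs $(\tau,i)$ with $i\in\{0,1,2\}$. The *type* of this action is $(t_1,t_2,i)$. Its *default outcome* is a move to $t_i$ with follower reward $\delta_i$. The follower has four kinds of action.

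- **Accept$(\lambda)$**, for $\lambda\in R_{st_0}$. The default outcome occurs, and the leader receives $-\mathbb 1[\delta_0\ne\lambda]$.
- **Cover$(\theta)$**, for each of the $3d^2$ possible types $\theta$. The default outcome occurs, with extra follower reward $1/(3d^2)-\mathbb 1[\text{the type is }\theta]$.
- **Balance$(\tau,i,j)$**, for $i\ne j$. The default outcome occurs, with extra follower reward $+1$ if the leader plays $(\tau,i)$ and $-1$ if she plays $(\tau,j)$.
- **Swap$(\tau,i,j)$**. If the leader plays $(\tau,i)$, the default outcome of $(\tau,j)$ occurs. Otherwise the default outcome of her action occurs.

The last three are *challenges*, and each gives the leader $-1$.

Let $x$ be the leader's mixture at $s$, let $V$ be the follower's value, and put $g_{\tau,i}=\delta_i+V(t_i)$. Ignoring payments at $s$, the follower's gains from the three challenges, relative to accepting, are
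$$\frac1{3d^2}-x(\theta),\qquad x_{\tau,i}-x_{\tau,j},\qquad x_{\tau,i}(g_{\tau,j}-g_{\tau,i}).\tag{1}$$

**A small solution gives value zero:** Let $f$ be a small solution. The leader pays nothing and chooses $f(s)$ in the last layer. Elsewhere she draws a uniform type and claims $\delta_i=f(s)-f(t_i)$. By backward induction, $V=f$ and all gains in (1) vanish. So Accept$(f(s)-f(t_0))$ is obedient and $J=0$. The leader's rewards are nonpositive, so $\mathrm{OPT}=0$.

**Value near zero gives a solution:** Put $\omega=(2|S|)^{-2H}$ and let $\zeta\le1/(12|S|^2)$. Suppose an obedient plan has $J\ge-\omega\zeta\min\{1,\kappa\}$. Then the leader's expected loss and the expected payment along the trajectory are each at most $\omega\zeta$.

Consider a state $s$ reached with probability at least $\omega$. The mean payment for $\mu(s)$ is at most $\zeta$. If $s$ is not in the last layer, three more facts follow.

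- The follower's action is Accept$(\lambda_s)$ for some $\lambda_s$.
- Claims with $\delta_0\ne\lambda_s$ have total mass at most $\zeta$.
- Every gain in (1) is at most $\zeta$, by obedience and nonnegativity of payments.

By Cover, each type has mass at least $1/(4d^2)$. Each successor of $s$ is therefore entered with conditional probability at least $(2|S|)^{-2}$. Forward induction shows that every state is reached with probability at least $\omega$. The facts above thus hold everywhere, and $|V|\le H(\Delta+1)$.

Write $\approx$ for equality up to $\zeta$ times a fixed polynomial in $|S|$ and $\Delta$. Swap and Balance give
$$x_{\tau,i}(g_{\tau,0}-g_{\tau,i})\le\zeta,\qquad x_{\tau,0}(g_{\tau,i}-g_{\tau,0})\le\zeta,\qquad|x_{\tau,i}-x_{\tau,0}|\le\zeta .$$
Since $g$ is polynomially bounded,
$$x_{\tau,i}(g_{\tau,i}-g_{\tau,0})\approx0.\tag{2}$$
Summing over the polynomially many actions,
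$$V(s)\approx\sum_{\tau,i} x_{\tau,i}g_{\tau,i}\approx\sum_{\tau,i} x_{\tau,i}g_{\tau,0}\approx\lambda_s+V(t_0).$$

Fix $t_1,t_2\in N(s)$. Type $(t_1,t_2,0)$ has mass at least $1/(4d^2)$, spread over at most $(2\Delta+1)^3$ claims. Take $\zeta$ to be a sufficiently small inverse polynomial. Then, by Balance, one of these claims has $\delta_0=\lambda_s$ and $x_{\tau,i}\ge1/(8d^2(2\Delta+1)^3)$ for all $i$. Dividing (2) by $x_{\tau,i}$ gives $g_{\tau,i}\approx g_{\tau,0}\approx V(s)$. That is,
$$V(s)-V(t_i)\approx\delta_i\in R_{st_i},\qquad V(t_1)-V(t_2)\approx\delta_2-\delta_1\in R_{t_1t_2}.$$

Choose $\zeta=1/\mathrm{poly}(|S|,\Delta)$ so that these errors are below $1/|S|$. Every moral edge $uv$ then has an integer $\delta_{uv}=-\delta_{vu}\in R_{uv}$ at distance less than $1/|S|$ from $V(u)-V(v)$. Around a simple cycle these integers have a sum of magnitude less than $1$, so the sum is zero. They are therefore the differences of an integer function, which is a solution. After rescaling, take $\gamma=\omega\zeta\min\{1,\kappa\}/(\Delta+1)$. ∎

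*Proof of Theorem 4.1.* For every $k$, every graph of sufficiently large treewidth has a $k\times k$ grid minor [Robertson and Seymour, 1986]. Given $(Y,k)$, enumerate the class until a moral graph with such a minor appears. This takes time depending only on $k$. Apply Lemmas A.3 and A.4. Both $n$ and $1/\gamma$ are at most $g(k)|Y|^{O(1)}$ for a computable $g$.

An efficient planner with $\epsilon=\gamma/2$ now decides whether $Y$ has a $k$-clique.

Given an efficient learner instead, choose $T=\mathrm{poly}(n/\gamma)$ with $\mathcal R(T)/T\le\gamma/3$. Simulate it against the follower who breaks ties for the leader. Backward induction computes this response and each $U_k$. Answer yes if some $U_k\ge-\gamma$. Without a clique this never happens. With a clique, the terms $\mathrm{OPT}-U_k=-U_k$ are nonnegative, so Markov's inequality shows that it happens with probability at least $2/3$. Both cases contradict Hypothesis 2.3. ∎

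*Proof of Corollary 4.2.* (a) Let the successors of $s_1$ be the vertices of a graph $Y$, and let $\Delta=2$. Give the edges of $Y$ the set $\{\pm1,\pm2\}$, and all other moral edges the set $\{0,\pm1,\pm2\}$. A 3-coloring of $Y$ gives a small solution. Any solution takes at most three values, so it gives a 3-coloring. Since $H=2$, the number $1/\gamma$ is polynomial. The simulation above then puts 3-colorability in RP.

(b) Take the complete layered graph with $k$ layers of $k$ states after $s_1$. Its width is at most $2k-1$, and its moral graph contains the $k\times k$ grid. Such a planner would decide $k$-Clique in time $g'(k)|Y|^{o(k)}$. The Exponential Time Hypothesis rules this out [Chen et al., 2006]. ∎

### A.3 Positive Results

*Proof of Theorem 4.3.* Let $\xi=\epsilon/(7(1+\kappa)Hn)$. A *label* of $s$ is a pair $(v_s,\ell_s)$ of multiples of $\xi$, with $|v_s|\le H+L+1$ and $|\ell_s|\le H+\kappa L+1$.

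A *local choice* at $s$ consists of a distribution $x$ on $A$, actions $a^*\in A$ and $b\in B$, and a multiple $q\in[0,L]$ of $\xi$ to be paid on $(s,a^*,b)$. Given labels on $\{s\}\cup N(s)$, put
$$\tilde Q(b')=\sum_ax_a(r^F+Pv)(s,a,b')+\mathbb 1[b'=b]\,x_{a^*}q .$$
The choice is *feasible* if
$$|\tilde Q(b)-v_s|\le3\xi,\qquad \tilde Q(b')\le v_s+3\xi\quad\text{for all }b',$$
$$\Big|\sum_ax_a(r^L+P\ell)(s,a,b)-\kappa\chi x_{a^*}q-\ell_s\Big|\le(2+\kappa)\xi .$$
For fixed $(a^*,b,q)$ this is a linear program in $x$. Let $q_s$ be the least feasible $q$. We maximize
$$\ell_{s_1}-\kappa(1-\chi)\sum_sq_s\tag{3}$$
over labelings that admit a feasible choice at every state.

**Running time:** Each term and constraint involves one clique $\{s\}\cup N(s)$, which lies in a bag of any tree decomposition. A decomposition of width $w$ can be found in time $|S|^{O(w+1)}$ [Arnborg et al., 1987]. There are $\mathrm{poly}(n/\epsilon)$ labels per state. Dynamic programming over the bags [Bertelè and Brioschi, 1972] therefore maximizes (3) in the stated time.

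**The maximum is large:** Take a normal optimal plan, and round its $V$, $W$ and payments down to multiples of $\xi$. Its local choices are then feasible, and (3) is at least $\mathrm{OPT}-\xi$.

**Recovering a plan:** Assemble the maximizing local choices into $(\pi,p,\mu)$. Backward induction gives, for $s\in S_h$,
$$|V(s)-v_s|\le3(H-h+1)\xi,\qquad|W(s)-\ell_s|\le(2+\kappa)(H-h+1)\xi .$$
Also $Q(s,\mu(s))\ge v_s-3H\xi$, so each recommended action has gap at most $6H\xi$. Topping up makes the plan obedient at cost at most $6\kappa Hn\xi$. The total loss is at most $\xi+(2+\kappa)H\xi+6\kappa Hn\xi\le\epsilon$. ∎

## B Proofs for Learning Results

### B.1 Proof of Lemma 5.1

If $|B|=1$, all gaps vanish and there is nothing to do. Otherwise let $s\in S_h$, and put
$$\Gamma=(15n^2)^H,\qquad\delta=\frac{\eta}{8(H+L)\Gamma}.$$

An *experiment* $e=(a,b,b',\alpha)$ consists of $a\in A$, distinct $b,b'\in B$, and a rule $\alpha$ assigning an action pair to each state after layer $h$. Consider two plays from $s$. One starts with $(a,b)$, the other with $(a,b')$, and both then follow $\alpha$. Let $u_e\in\mathbb R^n$ be the first play's vector of triple-visitation probabilities minus the second's. Put $D_e=\langle u_e,r^F\rangle$.

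For any $u\in\mathbb R^n$, write $(uP)(t)=\sum_yu(y)P(t|y)$ and $(Mu)(t)=\sum_{a,b}u(t,a,b)$. Conservation of probability gives
$$u_eP=Mu_e,\tag{4}$$
where both sides vanish on layers $1,\dots,h$.

**Step 1: Measuring an experiment.** Prescribe $\alpha$ after layer $h$, and any action pairs at the other states besides $s$. The leader plays her part of these pairs, and plays $a$ at $s$. She pays $10H$ on every prescribed triple and on $(s,a,b)$. She pays $10H+\theta$ on $(s,a,b')$, where $|\theta|\le3H$. Optionally, she adds $1$ to the prescribed payment at one state $t$ after layer $h$.

We claim that the follower always takes a paid action. Suppose he does so in all later layers. Then every continuation collects the same number of base payments of $10H$. Apart from base payments, the values of two actions differ by at most $2H+3H+1<10H$. This proves the claim by backward induction, and also shows that the play before $s$ is forced.

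At $s$ we then have $Q(s,b)-Q(s,b')=D-\theta$. Here $D=D_e$ without the optional payment, and $D=D_e+u_e(t,\alpha(t))$ with it. In both cases $|D|\le3H$. Choosing $b$ certifies $D\ge\theta$, and choosing $b'$ certifies $D\le\theta$, however ties are broken.

At most $|S|$ binary searches, each to accuracy $\delta/(2n)$, therefore give estimates with
$$\|\tilde u_e-u_e\|_1\le\delta,\qquad|\tilde D_e-D_e|\le\delta.\tag{5}$$

**Step 2: Choosing experiments.** Fix a default action pair. An experiment has *depth $j$* if it uses the default after layer $j$. Let $F_h$ consist of all experiments of depth $h$. For $j=h,\dots,H$, do the following.

- Measure every experiment in $F_j$.
- Select $E_j\subseteq F_j$ with $|E_j|\le n$, so that each $\tilde u_f$ with $f\in F_j$ is a combination of $\{\tilde u_e:e\in E_j\}$ with coefficients in $[-2,2]$.
- If $j<H$, let $F_{j+1}$ consist of $E_j$ and all experiments obtained from a member of $E_j$ by changing its rule at one state of $S_{j+1}$.

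To select $E_j$, start from any basis and exchange a vector into it whenever one of its coefficients exceeds $2$ in magnitude. Each exchange more than doubles the volume of the basis. The data are rationals of polynomial length, so there are polynomially many exchanges.

We have $|F_j|\le n(n+1)$, and each search takes $O(H\log n+\log(1/\eta))$ comparisons. The survey therefore needs $O(n^5\log(n/\eta))$ visits to $s$.

**Step 3: The selected experiments span all others.** For a set $E$ of experiments, define the norm
$$\|u\|_E=\min\Big\{\|\lambda\|_1+\|v\|_1/\delta\;:\;u=\sum_{e\in E}\lambda_eu_e+v\Big\}.$$
By (5) and the choice of $E_j$, each $f\in F_j$ has $\|u_f\|_{E_j}\le2n+(2n+1)\le5n$. Hence, for every $u$,
$$\|u\|_{E_j}\le5n\|u\|_{F_j}.\tag{6}$$

Let $d_{t,x}$ be the visitation vector of the play that starts at $t$, uses the pair $x$, and then uses defaults. For a rule $\psi$ on $S_{j+1}$, define a linear map $\Phi_\psi$ as follows. It keeps the coordinates of $u$ in layers up to $j$, and replaces the rest by $\sum_{t\in S_{j+1}}(Mu)(t)\,d_{t,\psi(t)}$. Then $\|\Phi_\psi u\|_1\le H\|u\|_1$. If $e$ has depth $j$, then $\Phi_\psi u_e$ is the vector of the experiment obtained from $e$ by using $\psi$ in layer $j+1$.

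Let $\Phi_0$ use the default throughout $S_{j+1}$, and let $\Phi_{\psi,t}$ use $\psi$ only at $t$. By the definition,
$$\Phi_\psi=\Phi_0+\sum_{t\in S_{j+1}}(\Phi_{\psi,t}-\Phi_0).$$
For $e\in E_j$, this writes $\Phi_\psi u_e$ as a signed sum of at most $3n$ vectors $u_f$ with $f\in F_{j+1}$. Since $H\le n$, it follows that for every $u$,
$$\|\Phi_\psi u\|_{F_{j+1}}\le3n\|u\|_{E_j}.\tag{7}$$
Every experiment of depth $j+1$ arises in this way from one of depth $j$. Induction with (6) and (7) gives $\|u_e\|_{E_H}\le\Gamma$ for every experiment $e$.

**Step 4: The constraints.** For each $e\in E_H$, output
$$\|\tilde u_e\hat P-M\tilde u_e\|_1\le2\delta,\qquad|\langle\tilde u_e,\hat r^F\rangle-\tilde D_e|\le2\delta .$$
These have a linear-programming description of polynomial size. By (4) and (5), the true model satisfies them.

Fix any model that satisfies them, and define the seminorm
$$\rho(u)=\|u(\hat P-P)\|_1+|\langle u,\hat r^F-r^F\rangle| .$$
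Always $\rho(u)\le4\|u\|_1$. For $e\in E_H$, (4) and (5) bound each term of $\rho(u_e)$ by $4\delta$. Thus $\rho(u)\le8\delta\|u\|_{E_H}$ for every $u$. By Step 3,
$$\rho(u_e)\le8\Gamma\delta\quad\text{for every experiment }e.\tag{8}$$

**Step 5: From forced play to best responses.** Fix a commitment with $\|p\|_1\le L$, so that $|\hat V|\le H+L$. Put $\varepsilon=r^F-\hat r^F+(P-\hat P)\hat V$. By (8), every experiment has
$$|\langle u_e,\varepsilon\rangle|\le(H+L)\rho(u_e)\le\eta .$$
Subtracting the Bellman equations of the two models gives
$$(Q-\hat Q)(t,b)=\sum_a\pi(a|t)\big(\varepsilon+P(V-\hat V)\big)(t,a,b).$$

A difference of maxima lies between the smallest and largest coordinatewise differences. So at each $t$ there is a distribution $\tilde\mu(\cdot|t)$ with
$$(V-\hat V)(t)=\sum_b\tilde\mu(b|t)(Q-\hat Q)(t,b).$$
Consequently, $V-\hat V$ is the value of the Markov pair $(\pi,\tilde\mu)$ under the true transitions, with reward $\varepsilon$.

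Draw $a\sim\pi(\cdot|s)$, and draw $\alpha(t)\sim\pi(\cdot|t)\times\tilde\mu(\cdot|t)$ independently at all later states. Since no state is visited twice, for $b\ne b'$ we get
$$(Q-\hat Q)(s,b)-(Q-\hat Q)(s,b')=\mathbb E\,\langle u_{(a,b,b',\alpha)},\varepsilon\rangle\in[-\eta,\eta].$$
Finally, $\mathrm{gap}(s,b)=\max_{b'}\big(Q(s,b')-Q(s,b)\big)$ in each model. The two gaps therefore differ by at most $\eta$. ∎

### B.2 Proof of Theorem 5.2

Every commitment used has $\|p\|_1\le14Hn$, so every episode has regret at most $16(1+\kappa)Hn$.

Call a regular episode *good* if, at its start, $\|\bar P(\cdot|y)-P(\cdot|y)\|_1\le\sigma(y)$ and $|\bar r(y)-r^L(y)|\le\sigma(y)$ for all $y$. Apply Hoeffding's inequality with a union bound over triples, sample sizes and sign vectors on $S$. This shows that all regular episodes are good with probability at least $1-1/T$. In a good episode the true model is feasible in step 1, so $\|\hat P(\cdot|y)-P(\cdot|y)\|_1\le2\sigma(y)$.

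**Obedience:** The model always satisfies the survey constraints, and $z$ is normal and obedient in it. By Lemma 5.1, the true gap of $\mu(s)$ is at most $\eta$ on $Z$. By Lemma A.1(b), the follower plays $\mu(s)$ at each visited $s\in Z$. This holds in every regular episode, good or not.

**Optimism:** Consider a good episode. Let $z^*=(\pi^*,p^*,\mu^*)$ be a normal optimal plan, and put $W=W^{z^*}$, so that $|W|\le C$. Let $\mu'$ equal $\mu^*$ on $Z$. Elsewhere let it be an action of gap zero in the model under $(\pi^*,p^*)$. Put $z'=(\pi^*,p^*,\mu')$.

Telescoping shows that $\hat J(z')-J(z^*)$ is the expectation of $\sum_h\phi(s_h)$ along the model trajectory of $z'$, where
$$\phi(s)=\sum_a\pi^*(a|s)\,(\hat r^L-\kappa\chi p^*+\hat PW)(s,a,\mu'(s))-W(s).$$
For $s\in Z$, this is an average of terms
$$\hat r^L-r^L+(\hat P-P)W\ge(4C-1-2C)\sigma\ge0.$$
For $s\notin Z$, it is at least $4C-1-\kappa L-2C\ge0$. Thus $\hat J(z')\ge\mathrm{OPT}$.

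By Lemma 5.1, the model gaps of $\mu'$ are at most $\eta$. Topping up makes $z'$ obedient in the model at cost at most $\kappa n\eta$. The planner's output therefore satisfies
$$\hat J(z)\ge\mathrm{OPT}-\eta-\kappa n\eta.\tag{9}$$

**Regret of a good episode:** Let $\hat W$ be the model value function of $z$. Then $|\hat W|\le H(1+12C)+\kappa L\le13HC$. The margin costs at most $\kappa n\beta$. Telescoping along the actual trajectory $y_1,\dots,y_H$ gives
$$\hat J(z)-U_k\le\kappa n\beta+\mathbb E\sum_h\Big[\hat W(s_h)-(r^L-\kappa\chi p+P\hat W)(y_h)\Big].$$
If $s_h\in Z$, the follower obeys. The summand then has the same conditional mean as $(\hat r^L-r^L+(\hat P-P)\hat W)(y_h)$, which is at most $31HC\sigma(y_h)$. If $s_h\notin Z$, the summand is at most $27HC$. Together with (9),
$$\mathrm{OPT}-U_k\le31HC\;\mathbb E\sum_h\big(\sigma(y_h)+\mathbb 1[s_h\notin Z]\big)+\eta+\kappa n(\eta+\beta).$$

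Over all regular episodes, the radii sum to $O(n+\sqrt{|S|nHT\log(nT)})$. This follows from $\sum_{i\le j}i^{-1/2}\le2\sqrt j$ and Cauchy–Schwarz. At most $|S|m$ regular episodes visit a state outside $Z$, since each increments a counter. Including the episodes that are not good, regular episodes therefore contribute $O((1+\kappa)n^5\sqrt{T\log(nT)})$ to the regret.

**Cost of the surveys:** Fix a state $s$. Let $I_k$ indicate that regular episode $k$ increments its counter. Let $q_k$ be the probability that $(\pi_k,\mu_k)$ visits $s$ under the true transitions. The follower obeys until the first state outside $Z$, so $\mathbb E[I_k\mid\text{past}]\le q_k$. Hence
$$2^{\sum_kI_k}\,e^{-\sum_kq_k}$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, the probability that the counter reaches $m$ while $\sum_kq_k<m/2$ is at most $2^{-m}e^{m/2}\le e^{-m/6}$.

Outside this event, each survey episode reaches $s$ with probability at least $m/(2T)\ge1/(2\sqrt T)$. By Lemma 5.1, the survey then lasts $O(n^5\sqrt T\log(nT))$ episodes in expectation. The exceptional event adds at most $Te^{-m/6}=O(1)$ episodes in expectation. There are at most $|S|$ surveys, so together they contribute regret $O((1+\kappa)n^8\sqrt T\log(nT))$. Adding the regular episodes proves the bound.

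**Running time:** Round each $\sigma(y)$ up to a short rational, by at most a factor of two and never above $2$. This changes only constants. Apart from planning, the algorithm then uses linear programs of polynomial size, Lemma A.2 and the surveys. All of these take polynomial time. ∎
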